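\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{The Optimal Error Exponent of Sequential Learning\\ with Byzantine Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Agents with conditionally i.i.d.\ private signals guess a binary state one after another, each seeing all earlier guesses. Selfish agents may herd, but agents who all follow a suitable protocol learn the state.

How much of this cooperation is needed? We let an adversary choose, before play, a set containing at most an $\alpha$ fraction of every initial segment of the agents, and control their actions. For mutually absolutely continuous signal distributions at total variation distance $\delta>0$, the other agents can learn if $\alpha<\delta/(1+\delta)$, and cannot if $\alpha>\delta/(1+\delta)$.

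Our main result determines the speed of learning for every positive $\alpha$ below this threshold. When agents have private coins, the supremum of the exponents $\gamma$ for which some protocol guarantees error $O(n^{-\gamma})$ to agent $n$ is exactly $1/\log_2\frac{2-2\alpha}{1-2\alpha}$. Deterministic protocols reach the same threshold, but when signals take finitely many values, their error can decay no faster than a power of $1/\log n$.
\end{abstract}

\section{Introduction}

In the herding model of~\cite{banerjee,bhw}, agents $1,2,\ldots$ take turns guessing an unknown state $\theta\in\{0,1\}$. Each sees a private signal and the guesses made so far. If signals are bounded and agents are selfish, society may settle on the wrong guess forever. Cooperation solves this problem: it is enough that a sparse random set of agents reveal their signals. Cheng, Hann-Caruthers and Tamuz~\cite{cht} showed that not even coins are needed. In their protocol the signals revealed so far determine who reveals next, and the error probability of agent $n$ decays polynomially in $n$.

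This solution relies on everyone's cooperation. In the protocol of~\cite{cht}, if agents $1,2,4,8,\ldots$ always guess $0$, then all sufficiently late agents guess $0$ in both states. The weakness seems built into the problem. For most agents to be right, few can be asked to reveal, and a few agents are easy to corrupt. Choosing the revealers privately does not help, because a constant fraction of liars can then pose as revealers and drown them out.

We ask how many non-cooperating agents a protocol can withstand, and how much they slow it down. These \emph{faulty}, or Byzantine, agents may be selfish, stubborn or malicious. They know the state and may collude. Their identities are fixed before play and are unknown to the \emph{honest} agents, and at most $\alpha t$ of the first $t$ agents are faulty, for every $t$. Let $e_n(\alpha)$ be the worst-case error probability of an honest agent $n$.

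Throughout, the two signal distributions are mutually absolutely continuous, with total variation distance $\delta\in(0,1)$. Signals may be bounded or unbounded. Agents may toss private coins, but have no shared source of randomness. Put
\[
\alpha^*=\frac{\delta}{1+\delta}
\qquad\text{and}\qquad
\beta(\alpha)=\frac{1}{\log_2\frac{2-2\alpha}{1-2\alpha}}.
\]
Our main result is the exact error exponent.

\begin{theorem}
\label{thm:main}
Let $0<\alpha<\alpha^*$. For every $\gamma<\beta(\alpha)$ there is a protocol with $e_n(\alpha)=O(n^{-\gamma})$. For every $\gamma>\beta(\alpha)$ there is no such protocol.
\end{theorem}

The range of $\alpha$ is the right one, and deterministic protocols cover all of it.

\begin{theorem}
\label{thm:threshold}
If $\alpha<\alpha^*$, there is a deterministic protocol with $e_n(\alpha)=O((\log n)^{-c})$ for some $c>0$. If $\alpha>\alpha^*$, no protocol has $e_n(\alpha)\to0$.
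\end{theorem}

However, the polynomial rate of~\cite{cht} cannot be kept by any deterministic protocol that withstands a positive fraction of faults.

\begin{theorem}
\label{thm:det}
Suppose that signals take finitely many values. If a deterministic protocol has $e_n(\alpha)\to0$ for some $\alpha>0$, then $\sum_n e_n(0)/n=\infty$. In particular, even when nobody is faulty, its error is not $O((\log n)^{-1-\eps})$ for any $\eps>0$.
\end{theorem}

Thus the signals determine how many faults can be tolerated, while the exponent depends on $\alpha$ alone. For example, if each signal is a bit that equals the state with probability $0.6$, the threshold is $1/6$. With one agent in ten faulty, the optimal exponent is $1/\log_2(9/4)\approx0.855$.

The difficulty is that revealers must be appointed publicly, using nothing but earlier guesses. If the appointments are predictable, the adversary corrupts the revealers in advance. If they are easy to influence, it steers the job to an honest agent of its choice, who then errs with constant probability. With a trusted public lottery neither problem arises, and error $O(\log n/n)$ is easy to achieve (see Section~\ref{sec:det}). The gap between $\beta(\alpha)$ and $1$ is the cost of having the agents run the lottery themselves.

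Here is the intuition for the formula. Suppose that a leaf of a binary tree is chosen by asking a different agent at each node to toss a coin, and that each of them is faulty with probability $\alpha$. The adversary can reach a given leaf with probability $2^{-g}$, where $g$ is the number of honest agents on its path. The expected sum of the $p$-th powers of these probabilities is multiplied at each level by $2\alpha+2(1-\alpha)2^{-p}$. This factor equals one when $p=1/\beta(\alpha)$, which suggests that one of $n$ outcomes can be forced with probability about $n^{-\beta(\alpha)}$. We prove that every protocol is at least this vulnerable, and that some protocol is essentially no more vulnerable, even against the worst faulty set.

Some questions remain. Our randomized protocol uses maps obtained by the probabilistic method; can the same exponent be reached efficiently? And which power of $\log n$ is optimal for deterministic protocols?

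\subsection{Related Work}

Rational agents who see all their predecessors learn when signals are unbounded and fail to learn when they are bounded~\cite{ss}. Learning from bounded signals can be restored by random observation networks~\cite{adlo} and, as Sugano~\cite{sugano} recently showed, by deterministic ones. The closest papers to this one study cooperative protocols. Besides~\cite{cht}, these are Drakopoulos, Ozdaglar and Tsitsiklis~\cite{dot}, on finite memory, and Peres, R\'acz, Sly and Stuhl~\cite{prss}, who show that the best rate for a mixture of Bayesians and independently chosen revealers is of order $1/n$. None of these papers allows adversarial agents. Our deterministic protocol applies the addressing idea of~\cite{cht} to long blocks of agents.

The number $\alpha^*$ is familiar from robust statistics: it is where the contamination neighborhoods of two distributions begin to overlap~\cite{huber}. The negative half of Theorem~\ref{thm:threshold} adapts that observation. Byzantine agents have also been studied in distributed detection~\cite{mmt} and in learning by repeated exchange of beliefs~\cite{sv,mrs}. In those models sending information is free, so there is no need to appoint revealers. Guo, Xiong and Gao~\cite{gxg} study the robustness of Bayesian learning in networks with a random order of arrival.

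Appointing revealers is a problem of collective sampling in the full information model~\cite{bl,ggl}. We borrow two ideas from that area: a weak random source suffices to sample a representative committee~\cite{zuckerman}, and committees can be shrunk in stages~\cite{rz}. The setting in which players speak once, in a fixed order, is studied in~\cite{cgr,cgrs}, where condensers are constructed for players who each send a block of bits. Here each agent sends one bit, and that bit must almost always be the correct guess. Attacks that raise the probability of an event to a fractional power of itself appear in~\cite{ggl,mmm}; Lemma~\ref{lem:power} is an inequality in this spirit. The equation defining $p$ has the form of the moment condition for multiplicative cascades~\cite{kp}.

\section{Model}
\label{sec:model}

The state is $\theta\in\{0,1\}$, and $\Pr_\theta$ denotes probability in state $\theta$. The signals $s_1,s_2,\ldots$ are i.i.d.\ with law $D_\theta$, where $D_0\neq D_1$ are mutually absolutely continuous. Fix a set $A$ of signals that attains the total variation distance, and let $q_\theta=D_\theta(A)$, so that $0<q_0<q_1<1$ and $q_1-q_0=\delta$. An agent \emph{reveals} if she plays $1$ exactly when her signal is in $A$. She then takes each action with probability at most $\rho=\max\{q_1,1-q_0\}<1$.

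Agent $n$ takes an action $a_n\in\{0,1\}$. We write $h_t=(a_1,\ldots,a_t)$ and $[t]=\{1,\ldots,t\}$. A \emph{protocol} is a sequence of measurable functions $f_n$ with values in $[0,1]$, defined at all histories: an honest agent $n$ plays $1$ with probability $f_n(h_{n-1},s_n)$, using a private coin. The protocol is \emph{deterministic} if all these values are $0$ or $1$. It may depend on $D_0$, $D_1$ and $\alpha$.

An \emph{attack} consists of a set $B\subseteq\NN$ of faulty agents and a rule for each of them. Both may depend on the protocol and the state. The rule of a faulty agent may use her own signal, all earlier actions, signals and coin tosses, and further independent randomness. The attack is an \emph{$\alpha$-attack} if
\begin{equation}
\label{eq:budget}
|B\cap[t]|\le\alpha t\qquad\text{for all }t.
\end{equation}

\begin{definition}[Worst-Case Error]
For a given protocol, $e_n(\alpha)$ is the supremum of $\Pr_\theta[a_n\ne\theta]$ over both states and all $\alpha$-attacks with $n\notin B$.
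\end{definition}

The analysis of our protocols uses~\eqref{eq:budget} only for large $t$. Their guarantees therefore also hold for every $B$ of upper density less than $\alpha$, with constants that depend on $B$.

In the lower bounds we draw $B$ at random before play, and apply the definition of $e_n(\alpha)$ conditionally on $B$. A \emph{$\sigma$-random} subset of a set contains each element independently with probability $\sigma$.

For $0\le\alpha<1/2$ let $p(\alpha)=1/\beta(\alpha)$. This function is continuous and increasing, $p(0)=1$, and $p=p(\alpha)$ is the solution of
\begin{equation}
\label{eq:p}
2\alpha+2(1-\alpha)2^{-p}=1.
\end{equation}
Note that $\alpha^*<1/2$.

We use two results of Hoeffding~\cite{hoeffding}. A sum of $u$ independent $\{0,1\}$-valued variables, or of $u$ draws without replacement from a $\{0,1\}$-valued population, exceeds its mean by $x>0$ or more with probability at most $e^{-2x^2/u}$. And the expectation of a continuous convex function of the sum of the draws is no larger without replacement than with replacement.

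\section{Deterministic Protocols}
\label{sec:det}

Two simple facts explain the threshold. For $\alpha'<\alpha^*$, define the \emph{verdict} of a set of agents to be $1$ if the fraction of them who play $1$ exceeds $\frac12\big(\alpha'+(1-\alpha')(q_0+q_1)\big)$, and $0$ otherwise.

\begin{fact}
\label{fact:verdict}
For every $\alpha'<\alpha^*$ there is a $\kappa>0$ with the following property. Suppose that a set of $u$ agents is determined before any of them acts, that at most $\alpha'u$ of them are faulty, and that the rest reveal. Then, conditionally on the play that determined the set, its verdict is wrong with probability at most $e^{-\kappa u}$.
\end{fact}

\begin{proof}
In state $0$, the number of ones is at most the number of faulty members plus the number of honest ones who play $1$. This sum has mean at most $(\alpha'+(1-\alpha')q_0)u$. In state $1$, the number of honest members who play $1$ has mean at least $(1-\alpha')q_1u$. The second bound exceeds the first by $((1-\alpha')\delta-\alpha')u>0$, and the verdict uses their midpoint. Apply Hoeffding's inequality.
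\end{proof}

\begin{fact}
\label{fact:converse}
If $\alpha>\alpha^*$, then no protocol has $e_n(\alpha)\to0$.
\end{fact}

\begin{proof}
Let $\nu_\theta$ be the probability measure $(D_{1-\theta}-D_\theta)^+/\delta$. The mixture $(1-\alpha^*)D_\theta+\alpha^*\nu_\theta$ does not depend on $\theta$. Choose $\eps>0$ with $\alpha^*+\eps<1/2$. For large $t$, an $\alpha^*$-random subset $B$ of $\{t+1,t+2,\ldots\}$ satisfies~\eqref{eq:budget} with probability at least $1-\eps$, by Hoeffding's inequality and a union bound. Let each faulty agent follow the protocol using a fake signal drawn from $\nu_\theta$.

Fix a history $h$ of length $t$ that has positive probability in one state, and hence in both. Given $h$, the later actions have the same law in the two states. So for $n>t$,
\[
1=\sum_\theta\Pr\nolimits_\theta[a_n\ne\theta\mid h]\le2(\alpha^*+\eps)+e_n(\alpha)\sum_\theta\frac1{\Pr_\theta[h]},
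\]
which bounds $e_n(\alpha)$ away from zero.
\end{proof}

Now let $\alpha<\alpha'<\alpha^*$. Choose an integer $\Lambda\ge2$ such that $\alpha_1=\alpha\Lambda/(\Lambda-1)$ is less than $\alpha'$. For $k\ge1$, \emph{epoch} $k$ is the set $I_k=\{\Lambda^{k-1}+1,\ldots,\Lambda^k\}$, and $N_k$ is its size. Under an $\alpha$-attack, epoch $k$ has at most $\alpha_1N_k$ faulty agents.

If a public lottery were drawn after $B$ is fixed, it could pick $Ck$ revealers uniformly from epoch $k$, and everyone else could play the verdict of the previous epoch's revealers. For a large constant $C$, Hoeffding's inequality and Fact~\ref{fact:verdict} would give error $O(\log n/n)$.

Our deterministic protocol instead asks entire epochs to reveal. Agent $1$ plays $0$. The revealing epochs are $k_1<k_2<\cdots$, where
\[
k_1=1,\qquad k_{j+1}=2^{N_{k_j}}+z_j,
\]
and $z_j\in\{0,\ldots,2^{N_{k_j}}-1\}$ is the integer whose binary digits are the actions in epoch $k_j$. In every other epoch, the agents play the verdict of the most recent revealing epoch.

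\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The second statement is Fact~\ref{fact:converse}. For the first, consider an honest agent $n$ in epoch $k\ge2$, and let $i$ be the last revealing epoch before $k$. The revealing epoch that follows $i$ is at least $k$ and less than $2^{N_i+1}$, so $N_i>\log_2k-1$. By Fact~\ref{fact:verdict} and a union bound, the verdict of epoch $i$ is wrong with probability at most $\sum_{N>\log_2k-1}e^{-\kappa N}$.

Epoch $k$ is itself revealing only if $N_i=\lfloor\log_2k\rfloor$, which determines $i$, and the actions in epoch $i$ spell one particular string. At least half of that epoch is honest, so this has probability at most $\rho^{\lfloor\log_2k\rfloor/2}$. Both bounds are $O(k^{-c})$ for some $c>0$, and $k=\Theta(\log n)$.
\end{proof}

This protocol is slow because it occasionally asks a constant fraction of society to reveal. The next proof shows why something of the kind is unavoidable.

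\begin{proof}[Proof of Theorem~\ref{thm:det}]
Discard signal values of probability zero, and let $\mu=\min_sD_0(s)>0$. Call agent $n$ \emph{responsive} if $f_n(h_{n-1},\cdot)$ is not constant. Run the protocol in state $0$ with no faults. A responsive agent errs with conditional probability at least $\mu$. So if $R$ is the set of agents who are responsive or play $1$, then $\Pr_0[n\in R]\le(1+1/\mu)e_n(0)$.

Suppose that $\sum_ne_n(0)/n<\infty$. Then almost surely $\sum_{n\in R}1/n<\infty$, and so $R$ has density zero by Kronecker's lemma. Fix an infinite action sequence $\omega$ for which $R$ has density zero and every prefix has positive probability. For large $t$, the set $B=R\setminus[t]$ satisfies~\eqref{eq:budget}. Let its members play as in $\omega$.

In state $1$, the first $t$ agents follow $\omega$ with positive probability. On this event all later agents follow $\omega$ too, since the honest ones among them are not responsive. All of these infinitely many honest agents play $0$. Hence $e_n(\alpha)\not\to0$.
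\end{proof}

\section{Our Randomized Protocol}
\label{sec:protocol}

Fix $0<\alpha<\alpha^*$ and $0<\gamma<\beta(\alpha)$. Choose $\alpha'\in(\alpha,\alpha^*)$ and $\gamma'$ with $\gamma<\gamma'<\beta(\alpha')$, and define verdicts, epochs and $\alpha_1$ as in Section~\ref{sec:det}.

Each epoch will have a small \emph{jury}, whose members reveal, and a small \emph{panel}, whose members toss coins in public. They are appointed in two steps. First, rare random deviations by early agents determine a long list of candidates. The adversary may have great influence over this list, but with overwhelming probability it cannot make any candidate set too faulty. Second, earlier panels choose an entry of the list. Since every entry is acceptable, the only task of the second step is to make each entry unlikely.

Formally, \emph{era} $i$ consists of the epochs $k$ with $2^i\le k<2^{i+1}$. An agent $n$ in era $i$ has $\log n=\Theta(2^i)$. Fix an integer $b\ge2/(1-\gamma)$, and for an epoch $k$ in era $i$ put
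\[
L_i=2^{bi},\qquad u_i=2^{(b+1)i},\qquad K_k=\left\lfloor\frac{N_k}{2u_i}\right\rfloor .
\]
The \emph{seed} of era $i$ is $x_i=h_{L_i}$. A \emph{slate} for epoch $k$ is a list of $K_k$ ordered pairs of subsets of $I_k$, where all $2K_k$ subsets are disjoint and have size $u_i$.

We use two maps for each epoch $k$. The map $\Psi_k$, from seeds to slates, is given by Lemma~\ref{lem:slate} below. The map $\Phi_k$, from the actions of $r+1$ panels to $[K_k]$, is given by Lemma~\ref{lem:select} with $K=K_k$ and $u=u_{i-1}$. Since $\log K_k=\Theta(2^i)$, that lemma applies for large $i$, and gives $r=O(i)$. Choose $i_0$ so that for all $i\ge i_0$ both lemmas apply, $r+1\le2^{i-1}$, and the first $L_i$ agents act before era $i-1$ begins.

Agents before era $i_0$ toss fair coins. In an epoch $k$ of era $i\ge i_0$ the protocol is as follows.
\begin{enumerate}
\item Let $y_k$ be the value of $\Phi_k$ on the actions of the first $r+1$ panels of era $i-1$. If $i=i_0$, let $y_k=1$.
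\item The panel and the jury of epoch $k$ are the $y_k$-th pair of the slate $\Psi_k(x_i)$.
\item Members of the panel play fair coin tosses, and members of the jury reveal.
\item Every other agent $n$ computes the verdict of the jury of epoch $k-1$, taken to be $0$ if there is no such jury. She plays the opposite action with probability $n^{-\gamma}/2$, and otherwise plays the verdict.
\end{enumerate}
All panels and juries of an era are determined by the time that era begins. The first half of Theorem~\ref{thm:main} is the following lemma.

\begin{lemma}
\label{lem:upper}
This protocol has $e_n(\alpha)=O(n^{-\gamma})$.
\end{lemma}

We first construct the two maps. Both rely on a standard counting argument.

\begin{lemma}
\label{lem:count}
Let $\omega_1,\ldots,\omega_M$ be independent random objects, and let $J\ge4$ be an integer. Suppose that there are at most $2^J$ tests, and that each object fails each test with probability at most $1/M$. Then there is a realization in which every test is failed by fewer than $J$ objects.
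\end{lemma}

\begin{proof}
A given test is failed by $J$ or more objects with probability at most $\binom MJM^{-J}\le1/J!<2^{-J}$.
\end{proof}

\begin{lemma}
\label{lem:slate}
For all large $i$ and every epoch $k$ in era $i$, there is a map $\Psi_k$ from $\{0,1\}^{L_i}$ to slates with the following property. For every $T\subseteq I_k$ with $|T|\le\alpha_1N_k$, fewer than $N_k$ seeds give a slate in which some set has more than $\alpha'u_i$ members in $T$.
\end{lemma}

\begin{proof}
Give each seed an independent, uniformly random slate. Each set in such a slate is a uniformly random subset of $I_k$ of size $u_i$. So for a fixed $T$, the slate fails with probability at most $2K_k\exp(-2(\alpha'-\alpha_1)^2u_i)$. This is at most $2^{-L_i}$ for large $i$, because $\log K_k=O(L_i)$ and $u_i/L_i\to\infty$. Apply Lemma~\ref{lem:count} with one test for each $T$ and $J=N_k$.
\end{proof}

The next lemma is where the exponent $\beta$ enters.

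\begin{lemma}
\label{lem:select}
For all large $K$ and every integer $u$ with $(\log_2K)^2\le u\le(\log_2K)^{b+2}$, there are an integer $r=O(\log\log K)$ and a map $\Phi:(\{0,1\}^u)^{r+1}\to[K]$ with the following property.

Suppose that at some point of play, $r+1$ sets of $u$ future agents have been determined, each set acting entirely before the next. Suppose that each set has at most $\alpha'u$ faulty members, and that its honest members toss fair coins. Then, conditionally on the play so far, $\Phi$ applied to their actions takes any given value with probability at most $K^{-\gamma'}$.
\end{lemma}

\begin{proof}
\emph{Parameters.} Choose $p>p(\alpha')$ and $\xi\in(0,1)$ with $(1-\xi)/p>\gamma'$. By~\eqref{eq:p}, there is a $\zeta>0$ such that
\[
2\alpha'+2(1-\alpha')2^{-p}=2^{-2\zeta}.
\]
Define
\[
d_1=\lceil\xi\log_2K\rceil,\qquad m_j=d_1+\cdots+d_j,\qquad d_{j+1}=d_1+\lfloor\zeta m_j\rfloor,\qquad v=(2^{d_1}/K)^{1/p},
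\]
with $m_0=0$. Let $r$ be the largest index with $d_r\le u$. Since $m_{j+1}\ge(1+\zeta)m_j$, we have $r=O(\log u)=O(\log\log K)$.

\emph{The map.} Number the sets backwards in time, so that $U_{r+1}$ acts first and $U_1$ last, and identify each with $[u]$. We build a forest of $2^u$ trees of height $r$, one for each string of actions of $U_{r+1}$. A node of height $j\ge1$ carries a set of $d_j$ \emph{speakers} in $U_j$, and has $2^{d_j}$ children, one for each string of actions of its speakers. A leaf carries a label in $[K]$. The actions thus determine a path from a root to a leaf, and $\Phi$ is the label of that leaf. Choose all sets of speakers and all labels independently and uniformly at random.

\emph{The adversary's chance of reaching a label.} Fix $y\in[K]$ and faulty sets $T_j\subseteq U_j$ of size at most $\alpha'u$, for $1\le j\le r$. Let $g(z)$ be the number of honest speakers at node $z$. For a leaf $z$, let $W(z)$ be the indicator that its label is $y$. For other nodes let
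\[
W(z)=2^{-g(z)}\sum_{z'\text{ child of }z}X(z'),\qquad\text{where}\quad X(z')=W(z')\ind\{W(z')>v\}.
\]
For any fixed forest, once the path has reached a node $z$ of height $j$, the conditional probability that $\Phi=y$ is at most
\begin{equation}
\label{eq:value}
W(z)+jv.
\end{equation}
This is clear for leaves. For $j\ge1$, the bound at a child $z'$ is $W(z')+(j-1)v\le X(z')+jv$. Whatever the faulty agents do, each child is reached with probability at most $2^{-g(z)}$, and these probabilities sum to one. This proves~\eqref{eq:value} by induction.

\emph{Moments of $W$.} Let $M_j=\EE[W(z)^p]$ for a node $z$ of height $j$, where the expectation is over the random forest. We claim that
\begin{equation}
\label{eq:moment}
M_j\le2^{-\zeta m_j}/K\qquad\text{for }0\le j\le r.
\end{equation}
We have $M_0=1/K$. If~\eqref{eq:moment} holds for $j$, then by Markov's inequality a node $z$ of height $j$ satisfies
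\begin{equation}
\label{eq:rare}
\Pr[W(z)>v]\le M_j/v^p\le2^{-d_1-\zeta m_j}\le2^{-d_{j+1}}.
\end{equation}
Now take a node of height $j+1$. Write $d=d_{j+1}$ and $N=2^d$, and let $X_1,\ldots,X_N$ be the values of $X$ at its children. They are i.i.d., and by~\eqref{eq:rare} each is nonzero with probability at most $1/N$. H\"older's inequality bounds $(\sum_lX_l)^p$ by $\sum_lX_l^p$ times the $(p-1)$-th power of the number of nonzero terms. Let $Y$ count the nonzero terms among $X_2,\ldots,X_N$. By symmetry and independence,
\[
\EE\Big[\Big(\sum_lX_l\Big)^p\Big]\le N\,\EE[X_1^p]\,\EE[(1+Y)^{p-1}]\le C_pNM_j.
\]
Here $C_p$ depends only on $p$, because $\EE[e^Y]\le e^{e-1}$.

The number $g$ of honest speakers at the node is independent of the $X_l$. Comparison with sampling with replacement gives $\EE[2^{-pg}]\le(\alpha'+(1-\alpha')2^{-p})^d$. Therefore
\[
M_{j+1}\le C_p\big(2\alpha'+2(1-\alpha')2^{-p}\big)^dM_j=C_p2^{-2\zeta d}M_j\le2^{-\zeta d}M_j,
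\]
provided $K$ is large enough that $2^{\zeta d_1}\ge C_p$. This proves~\eqref{eq:moment}.

\emph{One forest for all attacks.} Say that a tree fails the test $(y,T_1,\ldots,T_r)$ if $W>v$ at its root. By~\eqref{eq:rare} with $j=r$, this has probability at most $2^{-d_{r+1}}\le2^{-u}$. The $2^u$ trees are independent, and there are at most $K2^{ru}\le2^{(r+1)u}$ tests. By Lemma~\ref{lem:count}, we can fix a forest in which every test is failed by fewer than $(r+1)u$ trees.

At least half of $U_{r+1}$ is honest, so each tree is chosen with probability at most $2^{-u/2}$. The relevant test is determined before $U_{r+1}$ acts. Hence~\eqref{eq:value} gives
\[
\Pr[\Phi=y]\le(r+1)u2^{-u/2}+(r+1)v.
\]
Since $u\ge(\log_2K)^2$ and $v\le2K^{-(1-\xi)/p}$, this is at most $K^{-\gamma'}$ for large $K$.
\end{proof}

We return to the protocol. Fix a state and an $\alpha$-attack; the bounds below are uniform in both. Let $G_i$ be the event that for every epoch $k$ of era $i$, every set in the slate $\Psi_k(x_i)$ has at most $\alpha'u_i$ faulty members.

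\begin{lemma}
\label{lem:good}
The event $G_i$ fails with probability $\exp(-\Omega(4^i))$.
\end{lemma}

\begin{proof}
Let $c=\min\{1/2,1-\rho\}$. Whatever her role, an honest agent $t$ takes each action with conditional probability at least $ct^{-\gamma}$. At least half of the first $L_i$ agents are honest. So $x_i$ takes any given value with probability at most
\[
(1-cL_i^{-\gamma})^{L_i/2}\le\exp(-cL_i^{1-\gamma}/2)\le\exp(-c4^i/2).
\]
By Lemma~\ref{lem:slate} with $T=B\cap I_k$, the number of seeds for which $G_i$ fails is at most the sum of $N_k$ over the era, which is $\exp(O(2^i))$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $n$ be an honest agent in epoch $k$ of era $i>i_0$. If she errs, one of three things has happened.
\begin{enumerate}
\item She is on the panel or the jury. Condition on the play before era $i-1$. This determines the panels of era $i-1$, the event $G_{i-1}$, and the slate $\Psi_k(x_i)$. Agent $n$ belongs to at most one pair of that slate. By Lemma~\ref{lem:select}, she is appointed with probability at most $K_k^{-\gamma'}+\Pr[G_{i-1}^c]$.
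\item The verdict of the jury of epoch $k-1$ is wrong. By Fact~\ref{fact:verdict}, this has probability at most $e^{-\kappa u_{i-1}}+\Pr[G_{i-1}^c]+\Pr[G_i^c]$.
\item She reverses the verdict. This has probability at most $n^{-\gamma}/2$.
\end{enumerate}
Since $K_k=\Omega(n/(\log n)^{b+1})$ and $\gamma'>\gamma$, we have $K_k^{-\gamma'}=O(n^{-\gamma})$. By Lemma~\ref{lem:good}, the remaining terms in the first two cases are $\exp(-\Omega(\log^2n))$.
\end{proof}

\section{The Matching Lower Bound}
\label{sec:lower}

The second half of Theorem~\ref{thm:main} follows from the next lemma.

\begin{lemma}
\label{lem:lower}
Let $0<\alpha<1/2$ and $\gamma>\beta(\alpha)$. No protocol has $e_n(\alpha)=O(n^{-\gamma})$.
\end{lemma}

Suppose throughout this section that such a protocol exists, and write $e_n=e_n(\alpha)$. We will separate quiet histories, where the honest action is nearly predictable, from active ones. At quiet histories, a random faulty set can make the two states look the same. We show that the assumed error bound lets the adversary avoid active histories from some point on, and so stop learning altogether.

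Choose $\sigma\in(0,\alpha)$ and $\eta>0$ such that $p=p(\sigma)$ satisfies $(\gamma-\eta)p>1$. Let $\Delta=(\alpha-\sigma)/2$. Choose $0<\lambda<\min\{\sigma,1/4\}$ so small that
\[
H=-2\lambda\ln(2\lambda)-(1-2\lambda)\ln(1-2\lambda)\le\eta\Delta^2/2.
\]

The \emph{default} at a history $h$ is the action that an honest agent is more likely to take there in state $0$, with ties resolved in favor of $0$. To take the other action is to \emph{dissent}. Let $\pi_\theta(h)$ be the probability that an honest agent dissents at $h$ in state $\theta$. Call $h$ \emph{quiet} if $\pi_0(h)\le\lambda/p$ and $\pi_1(h)\le\lambda$, and \emph{active} otherwise. Let $E_n$ be the event that $h_{n-1}$ is active.

Choose $M$ with $D_1[dD_1/dD_0>M]\le\lambda/2$. Then $\pi_1\le M\pi_0+\lambda/2$ at every history. So at an active history $c_0\le\pi_0\le1/2$, where $c_0=\min\{\lambda/p,\lambda/(2M)\}$, and an honest agent errs in state $0$ with probability at least $c_0$. Making agent $n$ honest does not affect $E_n$. Therefore
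\begin{equation}
\label{eq:active}
\Pr\nolimits_0[E_n]\le e_n/c_0\qquad\text{under every $\alpha$-attack.}
\end{equation}

Let $Q$ be the law on infinite action sequences under which the probability of dissent at $h$ is
\[
\ell(h)=\begin{cases}\lambda&\text{if $h$ is quiet,}\\ \sigma+(1-\sigma)\pi_0(h)^p&\text{if $h$ is active.}\end{cases}
\]
At every history,
\begin{equation}
\label{eq:ell}
(1-\sigma)\big(1-(1-\pi_0)^p\big)\le\ell\le\sigma+(1-\sigma)\pi_0^p.
\end{equation}
At a quiet history this holds because $1-(1-\pi_0)^p\le p\pi_0\le\lambda\le\sigma$. At an active one it holds because, by convexity and~\eqref{eq:p},
\[
(1-\sigma)\big(\pi_0^p+(1-\pi_0)^p\big)\ge(1-\sigma)2^{1-p}=1-2\sigma.
\]

We say that a faulty agent \emph{imitates $Q$} in state $\theta$ if she dissents with probability $(\ell-(1-\sigma)\pi_\theta)/\sigma$. In state $0$ this number lies in $[0,1]$ at every history, by~\eqref{eq:ell} and $p\ge1$. In state $1$ it lies in $[0,1]$ at quiet histories, and at active histories we let her play $0$ instead. If the faulty set is $\sigma$-random and imitates $Q$, then the probability of dissent given the history is $\ell(h)$. This is true at all histories in state $0$, and at quiet histories in state $1$.

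For a history $h$ of length $t<n$ and a set $B'\subseteq\{t+1,t+2,\ldots\}$, let $V_n(h,B')$ be the largest probability of $E_n$ that the faulty set $B'$ can achieve in state $0$, starting from $h$ and using rules that depend only on the history.

\begin{lemma}
\label{lem:power}
If $B'$ is $\sigma$-random, then $Q[E_n\mid h]\le\EE[V_n(h,B')^p]$.
\end{lemma}

\begin{proof}
Write $\pi=\pi_0(h)$ and $\ell=\ell(h)$. We first show that for all $X,Y\ge0$,
\begin{equation}
\label{eq:twopoint}
\sigma\max\{X,Y\}+(1-\sigma)\big(\pi X^{1/p}+(1-\pi)Y^{1/p}\big)^p\ge\ell X+(1-\ell)Y.
\end{equation}
A power mean of order $1/p\le1$ is concave. So the left side minus the right side is concave and homogeneous of degree one on each of the cones $\{X\ge Y\ge0\}$ and $\{Y\ge X\ge0\}$. It is zero at $(1,1)$, and by~\eqref{eq:ell} it is nonnegative at $(1,0)$ and $(0,1)$. This proves~\eqref{eq:twopoint}.

We now use backward induction on $t$. For $t=n-1$, both sides of the claimed inequality are the indicator that $h$ is active. For smaller $t$, let $h'$ and $h''$ extend $h$ by a dissent and by the default. Put $B''=B'\setminus\{t+1\}$, $X=V_n(h',B'')^p$ and $Y=V_n(h'',B'')^p$.

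Agent $t+1$ is faulty with probability $\sigma$, independently of $B''$. If she is faulty she picks the better extension, and otherwise she dissents with probability $\pi$. So $\EE[V_n(h,B')^p\mid B'']$ is the left side of~\eqref{eq:twopoint}. Taking expectations and using the induction hypothesis,
\[
\EE[V_n(h,B')^p]\ge\ell\,Q[E_n\mid h']+(1-\ell)\,Q[E_n\mid h'']=Q[E_n\mid h].\qedhere
\]
\end{proof}

If a $\sigma$-random set always satisfied~\eqref{eq:budget}, then~\eqref{eq:active} and Lemma~\ref{lem:power} would give the summable bound $Q[E_n]=O(n^{-\gamma p})$. But such a set violates~\eqref{eq:budget} early on with constant probability. We therefore apply the lemma only from a time of order $\log n$, when the adversary has budget to spare.

Let $F_t$ be the condition that $|B\cap[s]|\le(\sigma+\Delta)s$ for all $s\le t$, and let $F=\bigcap_tF_t$. Call a set $B'\subseteq\{t+1,t+2,\ldots\}$ \emph{$t$-admissible} if
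\[
|B'\cap[s]|\le\sigma(s-t)+\Delta s\qquad\text{for all }s>t.
\]
Since $\sigma+2\Delta=\alpha$, the union of a $t$-admissible set and a subset of $[t]$ satisfying $F_t$ obeys~\eqref{eq:budget}. By Hoeffding's inequality, a $\sigma$-random $B'$ satisfies
\begin{equation}
\label{eq:admissible}
\Pr[B'\text{ is not $t$-admissible}]\le\sum_{s>t}e^{-2\Delta^2s}=O(e^{-2\Delta^2t}).
\end{equation}

Let $\PP$ be the joint law of $B$ and the actions in state $0$, when $B$ is a $\sigma$-random subset of $\NN$ that imitates $Q$. Under $\PP$ the actions have law $Q$. Also $\PP[F]>0$: the event $F$ holds whenever $B$ avoids $[t]$ and is $t$-admissible, and this has positive probability for large $t$.

\begin{lemma}
\label{lem:finite}
Under $\PP$, almost surely on $F$, only finitely many of the events $E_n$ occur.
\end{lemma}

\begin{proof}
Call a history $h$ of length $t$ \emph{likely} if $\PP[h_t=h,\,F_t]\ge e^{-2Ht}$. We first show that almost surely on $F$, the history $h_t$ is likely for all large $t$.

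By~\eqref{eq:active}, $\sum_n\PP[E_n\cap F]/n<\infty$. By Kronecker's lemma, almost surely on $F$ the active histories occur at a set of times of density zero. The probability of dissent at all other times is $\lambda$. So by the strong law for bounded martingale differences, almost surely on $F$ the history $h_t$ has at most $2\lambda t$ dissents for all large $t$.

A history is determined by the positions of its dissents, so at most $e^{Ht}$ histories of length $t$ have so few. The probability that $F_t$ holds and $h_t$ is one of these without being likely is therefore at most $e^{Ht}e^{-2Ht}$. This is summable, and the Borel--Cantelli lemma gives the claim.

Now let $t(n)=\lceil\Delta^{-2}\ln n\rceil$, and take $n$ large enough that $t=t(n)<n$. Fix a likely history $h$ of length $t$ and a $t$-admissible set $B'$. Consider the attack that proceeds as under $\PP$ up to time $t$, and afterwards uses the faulty set $B'$ to maximize the probability of $E_n$. Each realization of $B\cap[t]$ that satisfies $F_t$ gives an $\alpha$-attack. Averaging~\eqref{eq:active} over these realizations,
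\[
\PP[h_t=h,\,F_t]\cdot V_n(h,B')\le e_n/c_0.
\]
Our choice of $H$ gives $e^{2Ht}=O(n^\eta)$, and so $V_n(h,B')=O(n^{\eta-\gamma})$. For inadmissible $B'$ we use $V_n\le1$. Lemma~\ref{lem:power} and~\eqref{eq:admissible} yield
\[
Q[E_n\mid h]=O\big(n^{-(\gamma-\eta)p}+n^{-2}\big),
\]
uniformly over likely $h$. Hence $\sum_n\PP[E_n,\ h_{t(n)}\text{ is likely}]<\infty$. A second application of the Borel--Cantelli lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $Z_t$ be the event that no $E_n$ with $n>t$ occurs. By Lemma~\ref{lem:finite}, $\PP[F\cap Z_{t_0}]>0$ for some $t_0$. By L\'evy's zero-one law, $Q[Z_{t_0}\mid h_t]\to1$ almost surely on this event. Also $Z_{t_0}\subseteq Z_t$ for $t\ge t_0$. We can therefore fix a large $t$, a set $B_0\subseteq[t]$ satisfying $F_t$, and a history $h$ of length $t$, such that
\[
\PP[B\cap[t]=B_0,\ h_t=h]>0,\qquad Q[Z_t\mid h]>1/2,
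\]
and the probability in~\eqref{eq:admissible} is at most $1/8$.

In each state $\theta$, use the faulty set $B_0\cup B'$, where $B'$ is a $\sigma$-random subset of $\{t+1,t+2,\ldots\}$. The members of $B_0$ play as in $h$, and the members of $B'$ imitate $Q$. Every honest action in $h$ has positive conditional probability in state $0$, and hence also in state $1$. So $h$ occurs with some probability $w_\theta>0$, independently of $B'$. Given $h$, the actions follow the transitions of $Q$ as long as the history is quiet. Thus in both states, their conditional law agrees with $Q[\,\cdot\mid h]$ on subsets of $Z_t$.

For $n>t$, let $C_n^\theta$ be the event that $h_{n-1}$ is quiet and has default $1-\theta$. At such a history, an honest agent errs in state $\theta$ with probability at least $1/2$. So $C_n^\theta$ has probability at most $2e_n$ in state $\theta$ under every $\alpha$-attack. Our attack is an $\alpha$-attack whenever $B'$ is $t$-admissible, and therefore
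\[
Q[Z_t\cap C_n^\theta\mid h]\le\frac18+\frac{2e_n}{w_\theta}\qquad\text{for }\theta=0,1.
\]
But $Z_t\subseteq C_n^0\cup C_n^1$. Adding the two inequalities and letting $n\to\infty$ gives $Q[Z_t\mid h]\le1/4$, a contradiction.
\end{proof}

\end{document}
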